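# Cycling Without Domination: Sharp Convergence Thresholds for Multi-Target Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-target adversarial training defends one model against $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks at once. Wang et al. showed that the MAX and MSD rules fail to converge on an SVM model when the $\ell_\infty$ adversary wins every round, which they call *player domination*. We prove that this hypothesis can be removed. At their signal level, training fails to converge as soon as the $\ell_\infty$ budget exceeds the mean of the weak features, for all other budgets and all initializations. This threshold is exact. We also sharpen their domination condition to an asymptotically optimal one, and we determine the phase diagram in all three budgets when the signal is strong. The diagram has an explicit second threshold, and a region in which making the $\ell_\infty$ adversary dominant restores convergence. Non-convergence extends to dependent non-Gaussian features, to adaptive budgets and to the AVG rule.

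## 1. Introduction

Adversarial training [4] alternates between attacking a classifier and refitting it on the attacked data. When there are several adversaries, their attacks must be combined. MAX [5] and MSD [6] follow the most damaging adversary, while AVG [5] trains on all of them.

Wang et al. [1] analyzed these rules for a soft SVM. In their data, one binary feature equals the label with probability $p$, and $d$ Gaussian features have mean $\mu$ times the label. Their main result (Theorems 1 and 3 of [1]) assumes

$$\mu\ge \tfrac4{\sqrt d},\qquad \epsilon_\infty\ge2\mu,\qquad p\le0.977,\qquad \epsilon_\infty\ge\tfrac2d\epsilon_1,\qquad \epsilon_\infty\ge\sqrt{\tfrac2d}\,\epsilon_2. \tag{1}$$

They deduce that the $\ell_\infty$ adversary dominates, and that domination together with $\epsilon_\infty>\mu$ prevents convergence. They then propose to adapt the budgets so that no adversary dominates. Their theorems leave open what happens on this model when another adversary wins, or when the winner changes over time.

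We answer this question. Our main theorem (Theorem 2) replaces the five conditions in (1) by

$$\mu\ge 4/\sqrt d,\qquad \epsilon_\infty>\mu,$$

and bounds the length of every training step away from zero. Proposition 3 shows that the threshold $\mu$ cannot be lowered. We also reduce the factor $2$ in the last two conditions of (1) to the optimal $1+o(1)$ (Theorem 1), and classify the dynamics when $\mu\sqrt d$ is large (Theorem 4). Theorems 5 and 6 treat general features, adaptive budgets and AVG.

## 2. Related work

**Adversarial training.** The data model, and its reduction to two coordinates, are due to Tsipras et al. [3]. Apart from [1], the closest work is that of Balcan et al. [2]. They prove non-convergence of alternating best responses for one $\ell_\infty$ adversary and conditionally independent features. They assume a budget above twice the weak means and a sufficiently large ridge penalty. Theorem 5 uses a comparison with a test classifier, as [2, 3] do, but it allows three adversaries, dependent features and any ridge penalty. The oscillation of repeated retraining under strong feedback is also familiar from performative prediction [9]. The cycle in Theorem 4(d) is an extreme form of label leaking [10].

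**Multi-target adversarial training.** Tramèr and Boneh [5] prove trade-offs between threat models on the same distribution. Croce and Hein [7] measure how often MAX and MSD select each adversary. Xiao et al. [8] observe unstable training, and give smoothness and stability bounds for gradient methods. These works do not give convergence thresholds for best responses.

## 3. Preliminaries

### 3.1 Problem formulation

For a data point $(\mathbf x,y)$, let

$$Z=y\mathbf x=(B,\ \mu\mathbf 1+\mathbf g)\in\mathbb R^{1+d}.$$

Here $B=1$ with probability $p\in[\frac12,1]$ and $B=-1$ otherwise, $\mathbf g\sim\mathcal N(0,I_d)$ is independent of $B$, and $\mu>0$. An *attack* $v$ stands for the perturbation $\boldsymbol\delta=-yv$. The resulting SVM loss is

$$F(w,v)=\mathbb E\,(1-\langle w,Z-v\rangle)_+ .$$

A *best response* to $v$ is a minimizer of $F(\cdot,v)$ on the sphere $\|w\|_2=1$. The attacks in [1] are

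$$v^{(\infty)}=\epsilon_\infty\operatorname{sign}(w),\qquad v^{(2)}=\epsilon_2w/\|w\|_2,\qquad v^{(1)}=\epsilon_1w/\|w\|_1,$$

with $\operatorname{sign}(0)=0$. We call the last one the *proportional* $\ell_1$ attack. It is in general not the worst case over the $\ell_1$ ball. We therefore also treat the *exact* $\ell_1$ attack $v^{(1)}=\epsilon_1\operatorname{sign}(w_i)e_i$, where $i$ maximizes $|w_i|$. Results hold for both versions unless we distinguish them. Throughout,

$$M=\mu\sqrt d,\qquad k=\epsilon_\infty/\mu,\qquad L=\operatorname{artanh}(2p-1).$$

### 3.2 The game between the players

The *strength* of player $q\in\{1,2,\infty\}$ is $h_q=\langle w,v^{(q)}\rangle$. On the sphere, $h_\infty=\epsilon_\infty\|w\|_1$ and $h_2=\epsilon_2$. The value of $h_1$ is $\epsilon_1/\|w\|_1$ for the proportional attack and $\epsilon_1\|w\|_\infty$ for the exact one. Player $q$ causes the loss $(1-\langle w,Z\rangle+h_q)_+$, so a strongest player maximizes the loss at every data point.

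In a *run* of MAX, $v^t$ is the attack of a strongest player at $w^t$, and $w^{t+1}$ is a best response to $v^t$. Ties are broken arbitrarily. As in [1], MSD is identified with MAX on this model. The *natural initialization* is a best response to $v=0$. A player *dominates* a run if it is selected at every step [1].

## 4. Convergence analysis

We first sharpen the condition for domination, and then show that non-convergence does not depend on it. All proofs are in the appendices.

### 4.1 Player domination on the SVM model

**Theorem 1.** *Let $p<1$, $0<\epsilon_\infty<2p-1$ and $M_*=M\min\{1,|k-1|\}$. Let $\alpha\in(0,1]$ satisfy*

$$M_*\ge\sqrt{1+\alpha^2}+\max\{\sqrt{1+\alpha^2},\,L/\alpha\}.$$

*Assume that*

$$\epsilon_\infty\ge\frac{1+\alpha^2}{d}\,\epsilon_1,\qquad \epsilon_\infty\ge\sqrt{\frac{1+\alpha^2}{d}}\,\epsilon_2 .$$

*For the exact $\ell_1$ attack, replace the first of these two conditions by $\epsilon_\infty\ge\max\{1/d,\alpha/\sqrt d\}\epsilon_1$. Then the $\ell_\infty$-player dominates the run from the natural initialization. If $k>1$, all Gaussian weights change sign at every step, and $w^{t+2}=w^t$ for $t\ge1$. If $k<1$, then $w^t=w^1$ for $t\ge1$.*

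**Remark 1.** Under the first three conditions of (1), we may take $\alpha=0.68$, which replaces the factor $2$ by $1.47$. With $\alpha=1$, the bound $p\le0.977$ becomes $p\le(1+e^{-2(M_*-\sqrt2)})^{-1}$. For fixed $p$, the factor is $1+O(M_*^{-2})$. This is asymptotically optimal: since $\|w\|_1\le\sqrt{d+1}$, the $\ell_\infty$-player is never selected if $\epsilon_\infty<\epsilon_1/(d+1)$ or $\epsilon_\infty<\epsilon_2/\sqrt{d+1}$.

**Remark 2.** The condition $\epsilon_\infty<2p-1$ says that the first feature is robust. It is not stated in [1], whose proof takes the first weight to stay positive. Some such condition is needed. If $\epsilon_\infty\ge2$, the first $\ell_\infty$ attack leads to $w^1=-e_1$ by Lemma 8(c). At that point the budget $\epsilon_2=\sqrt{d/2}\,\epsilon_\infty$ wins whenever $d>2$.

### 4.2 Non-convergence does not need player domination

The following is our main result.

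**Theorem 2.** *Let $p\in[\frac12,1]$ and $\epsilon_1,\epsilon_2\ge0$ be arbitrary. Suppose that*

$$\text{(i) }\ \mu\ge4/\sqrt d\ \text{ and }\ \epsilon_\infty>\mu,\qquad\text{or}\qquad\text{(ii) }\ \epsilon_\infty\ge\mu+\frac{2}{\mu d}.$$

*Then there is $\Delta>0$ such that every run of MAX or MSD, from every unit vector, satisfies $\|w^{t+1}-w^t\|_2\ge\Delta$ for all $t$.*

Condition (ii) needs no lower bound on the signal. Both conditions have converses.

**Proposition 3.** *MAX has a constant run in each of the following cases.*

*(a) $0<\epsilon_\infty<\min\{\mu,2p-1\}$ and $\epsilon_1,\epsilon_2\le\epsilon_\infty$.*

*(b) $p=1$, $\epsilon_\infty\le1/(1+\mu d)$, $\epsilon_1=0$, and $\epsilon_2$ is suitably chosen.*

Hence the threshold in (i) is exact whenever $\mu\le2p-1$. As a bound valid for all $p$, the threshold in (ii) is optimal within a factor $5$ for $1/d\le\mu\le1$. Part (b) also shows that (i) is false without a lower bound on $\mu\sqrt d$.

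### 4.3 The phase diagram

Below the threshold, the outcome depends on the other budgets. For $p\in(\frac12,1)$, let $\rho_c$ be the unique solution in $(0,1/L)$ of

$$\rho\operatorname{artanh}(\rho L)+(1-\rho)\tanh(\rho L)=\rho L. \tag{2}$$

Lemma 10 shows that $\rho_c$ exists and is less than $\frac12$. For example, $\rho_c\approx0.44$ when $p=0.9$.

**Theorem 4.** *Fix $p\in(\frac12,1)$, $k>0$ and $k_1,k_2\ge0$. Use the proportional $\ell_1$ attack, with*

$$\epsilon_\infty=k\mu,\qquad\epsilon_2=k_2\mu\sqrt d,\qquad\epsilon_1=k_1\mu d,\qquad\rho=\max\{k_1,k_2\}.$$

*If $\mu$ is small enough and $M$ is large enough, the run from the natural initialization behaves as follows.*

| Case | Region | The $\ell_\infty$-player | The iterates |
|---|---|---|---|
| (a) | $\rho<k<1$ | dominates | are constant from $t=1$ |
| (b) | $k>\max\{\rho,1\}$ | dominates | have period two from $t=1$ |
| (c) | $k<\rho<\rho_c$ | is never selected | converge geometrically |
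| (d) | $\rho>\max\{k,\rho_c\}$ | is never selected | eventually alternate between $e_1$ and $-e_1$ |

*For the exact $\ell_1$ attack, put instead $\epsilon_1=k_1M^2$ and $\rho=k_2$. Let $k_1^*=k\min\{1,|k-1|\}/L$ in cases (a) and (b), and $k_1^*=\rho/L$ in cases (c) and (d). If $k_1<k_1^*$, the table is unchanged. If $k_1>k_1^*$, the iterates eventually alternate between $e_1$ and $-e_1$.*

**Remark 3.** The four regions cover all budget ratios except those on their boundaries. For fixed $\rho\in(\rho_c,1)$, increasing $k$ takes the run through (d), (a) and (b). Thus training starts to converge when the $\ell_\infty$-player starts to dominate. For the exact $\ell_1$ attack, the critical $\epsilon_1$ has order $\mu^2d$ rather than $\mu d$, so (1) does not ensure domination over that attack.

### 4.4 Beyond Gaussian features

Now let $Z=(B,Z')$, with $B$ as before. We assume only that $\mathbb E[Z'\mid B]=\boldsymbol\mu\neq0$ and $\operatorname{Cov}(Z)\preceq\sigma^2I$. We also allow the *ridge learner* of [2], which minimizes $F(w,v)+\frac\lambda2\|w\|_2^2$ over $\mathbb R^{d+1}$, where $\lambda>0$. All attacks at $w=0$ are taken to be zero.

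**Theorem 5.** *Let $k=\epsilon_\infty/\|\boldsymbol\mu\|_\infty>1$ and $D=\min\{1,k-1\}\|\boldsymbol\mu\|_2-1>0$. Assume $\sigma^2<8(1-p)(D-1)$ for the learner on the sphere, or $\sigma^2+2\lambda<2(1-p)D^2$ for the ridge learner. Then for all $\epsilon_1,\epsilon_2\ge0$, every run of MAX satisfies $\inf_t\|w^{t+1}-w^t\|_2>0$.*

## 5. Avoiding player domination does not ensure convergence

We return to the model of Section 3. Two ways to avoid domination are considered in [1]: changing the budgets during training, and giving every player positive weight. In the second, $w^{t+1}$ minimizes $\sum_q\gamma_qF(w,v^{(q)})$ on the sphere. The attacks are computed at $w^t$, and the weights $\gamma_q>0$ are fixed and sum to one.

**Theorem 6.** *For every $p\in[\frac12,1]$ and every initialization, $\inf_t\|w^{t+1}-w^t\|_2>0$ in each of the following cases.*

*(a) MAX is run with budgets that vary arbitrarily in a compact set on which (i) or (ii) of Theorem 2 holds.*

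*(b) The weighted rule is used with $d\ge4$, $\epsilon_1,\epsilon_2>0$ and $\gamma_\infty(k-1)\Phi((k-1)M)>1-\gamma_\infty$, where $\Phi$ is the standard normal distribution function.*

Suppose $M\ge4$. Part (a) covers MAX with AdaptiveBudget, clipped to a factor of two as in the appendix of [1], whenever the nominal budget satisfies $\epsilon_\infty>2\mu$. Part (b) shows that AVG does not converge for $\epsilon_\infty\ge3.01\mu$. This does not conflict with the AVG experiment in [1], which uses $\epsilon_\infty=2\mu$.

## 6. Conclusion

On the SVM model with $\mu\ge4/\sqrt d$, MAX and MSD fail to converge once $\epsilon_\infty>\mu$, whichever players are selected. Below this threshold, a dominant $\ell_\infty$-player can stabilize training. Our results concern exact best responses on the population loss, and Theorem 4 is asymptotic in the signal. We make no claim about the empirical gains of AdaptiveBudget on deep networks.

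## A. Additional lemmas

Let $\phi$ be the standard normal density, and put $R=\phi/\Phi$.

**Lemma 7** ([12, 13]). *The function $R$ is convex, and $R'(z)=-R(z)(z+R(z))\in(-1,0)$. In particular $R(z)>-z$. For $z<0$, $R(z)<|z|+1/|z|$.*

We use the values $R(0)<0.8$, $R(0.73)<0.4$, $R(1)>0.2875$ and $0.37<-R'(1)<0.3704$.

For $X\sim\mathcal N(m,1)$, put $T_m(c)=\mathbb E[X\mid X<c]=m-R(c-m)$. By Lemma 7, both partial derivatives of $T_m(c)$ lie in $(0,1)$, and

$$-1<T_m(c)<c\quad(m,c\ge0),\qquad T_m(c)>c-\frac1{m-c}\quad(m>c). \tag{3}$$

Write $w=(a,u)$ and $v=(\tau,r)$ with $u,r\in\mathbb R^d$, and set

$$b=\|u\|_2,\qquad s=a/b,\qquad m=\|\mu\mathbf 1-r\|_2,\qquad c_\pm=\sqrt{1+s^2}+(\tau\mp1)s .$$

Let $X\sim\mathcal N(m,1)$ be independent of $B$. Let $A=\{X<c_B\}$, where $c_B$ means $c_\pm$ when $B=\pm1$. Define

$$\beta=\mathbb E[B\mid A],\qquad\eta=\mathbb E[X\mid A],\qquad Q(s)=\beta-\tau-s\eta .$$

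Since $(\log\Phi)'=R$, conditioning on $B$ gives

$$\eta=\tfrac{1+\beta}2T_m(c_+)+\tfrac{1-\beta}2T_m(c_-),\qquad \operatorname{artanh}\beta=L-\frac12\int_{c_+}^{c_-}R(c-m)\,dc . \tag{4}$$

The second identity is for $p<1$. When $p=1$ we have $\beta=1$.

**Lemma 8.** *Fix an attack $v$.*

*(a) A best response with $b>0$ satisfies $\mu\mathbf 1-r=mu/b$ and $Q(s)=0$.*

*(b) If $m>0$, and some $s$ has $Q(s)=0$ and $\eta>0$, then the unique best response is $(s,(\mu\mathbf 1-r)/m)/\sqrt{1+s^2}$.*

*(c) If $|\tau|\ge2$, the unique best response is $-\operatorname{sign}(\tau)e_1$.*

*(d) If $w=\pm e_1$ is a best response and $\langle w,v\rangle>0$, then $r=\mu\mathbf 1$.*

*Proof.* For fixed $a$ and $b>0$, the loss is a strictly decreasing function of $\langle u,\mu\mathbf 1-r\rangle$. Hence

$$F(w,v)\ge H(a,b):=\mathbb E\,(1-a(B-\tau)-bX)_+,$$

with equality exactly when $b(\mu\mathbf 1-r)=mu$. So best responses correspond to minimizers of $H$ on the half circle $a^2+b^2=1$, $b\ge0$.

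The function $H$ is convex, and it is smooth for $b>0$. On the open half circle, $\nabla H=-\Pr(A)(\beta-\tau,\eta)$. This is parallel to $(a,b)$ exactly when $Q(s)=0$, which proves (a).

If also $\eta>0$, then $\nabla H=-\nu(a,b)$ with $\nu>0$. At any other point of the half circle, convexity gives $H(a',b')\ge H(a,b)+\nu(1-aa'-bb')>H(a,b)$. This proves (b).

In (c), the stated vector is the only unit vector with zero loss.

In (d), the argument of the hinge is almost surely positive. By dominated convergence, $F(\cdot,v)$ is differentiable at $w$ with gradient $v-\mathbb EZ$. This gradient must be parallel to $e_1$. ∎

**Lemma 9.** *Fix $p<1$, and put $x=Ms$ and $\theta=m/M$. As $M\to\infty$, uniformly for bounded $(x,\tau,\theta)$,*

$$Q=\tanh(L-\theta x)-\tau+O(1/M),\qquad \partial_xQ=-\theta\operatorname{sech}^2(L-\theta x)+O(1/M),$$

$$\partial_\tau Q=-1+O(1/M),\qquad\partial_\theta Q=O(1).$$

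*Suppose in addition that $\tau\to\xi$ and $\theta\to\theta_0$.*

*(a) If $\theta_0>0$ and $|\xi|<1$, the best response is eventually unique, and its $x$ tends to $(L-\operatorname{artanh}\xi)/\theta_0$.*

*(b) If $\tanh(L-\theta_0x)=\xi$ has no solution $x$, then $M|a|\to\infty$ for every choice of best responses.*

*Proof.* By (4), $\operatorname{artanh}\beta=L-\theta x+s\bar T$, where

$$\bar T=\tfrac12\int_{-1}^1T_m\big(\sqrt{1+s^2}+(\tau+z)s\big)\,dz .$$

The argument of $T_m$ is $1+O(1/M)$, and its derivatives in $x$ and $\tau$ are $O(1/M)$. There $T_m$ and its partial derivatives are bounded. Also $s=x/M$ and $\partial_\theta=M\partial_m$. Hence $s\bar T$ and its derivatives in $x$ and $\tau$ are $O(1/M)$, and its derivative in $\theta$ is $O(1)$. In particular $\beta$ has bounded derivatives, so by (4) the same bounds hold for $s\eta$. The estimates follow.

In (a), the intermediate value theorem gives roots of $Q$ tending to the stated limit. They eventually have $\eta>0$ by (3), so Lemma 8(b) applies.

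In (b), suppose $M|a|$ is bounded along a subsequence. Then $x$ is eventually bounded along it, and by Lemma 8(a) any limit point solves the equation. ∎

**Lemma 10.** *Let $0<L<\infty$. Equation (2) has a unique root $\rho_c\in(0,1/L)$, and $\rho_c<\frac12$. For $\rho\in(0,1)$, define*

$$f(\xi)=\frac{\rho}{1-\rho}(L-\operatorname{artanh}\xi),\qquad\xi_0=\rho L,\qquad\xi_{t+1}=f(\xi_t)\ \text{ while }|\xi_t|<1 .$$

*If $\rho<\rho_c$, all $\xi_t$ lie in $(0,\xi_0]$, and they converge to a fixed point $\xi^*\in(0,\xi_0)$ with $|f'(\xi^*)|<1$. If $\rho>\rho_c$, then $|\xi_t|\ge1$ for some $t$.*

*Proof.* On $(0,1)$, the function $(\operatorname{artanh}z-z)/z^3$ increases from $\frac13$ to $\infty$. The function $(z-\tanh z)/z^3=\int_0^1(\tanh(zt)/z)^2dt$ decreases from $\frac13$. Their ratio $J(z)$ therefore increases from $1$ to $\infty$. The left side of (2) minus the right side has the sign of $\rho(1+J(\rho L))-1$. This proves the first claim.

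We may now assume $\xi_0<1$. Let $\psi(\xi)=\tanh(L-\frac{1-\rho}\rho\xi)$ be the inverse of $f$, and let $G=\psi\circ\psi$. Since $\psi(0)>0$ and $\psi(\xi_0)=\tanh\xi_0<\xi_0$, the unique fixed point $\xi^*$ of $\psi$ lies in $(0,\xi_0)$. Moreover, $G(\xi_0)-\xi_0$ has the sign of $f(\xi_0)-\tanh\xi_0$, which is the sign of $\rho_c-\rho$.

We use the classical Schwarzian derivative argument [11]. The Schwarzian of $\tanh$ is $-2$, and negativity of the Schwarzian is preserved under composition. So $SG<0$. Since $((G')^{-1/2})''=-\frac12SG\cdot(G')^{-1/2}$, the function $(G')^{-1/2}$ is strictly convex. Thus $G'=1$ at no more than two points, and $G$ has at most three fixed points.

Suppose $G$ has a fixed point $\bar\xi>\xi^*$. Then $\psi(\bar\xi)<\xi^*$ is the third one. By Rolle's theorem, $G'=1$ at a point on each side of $\xi^*$. Strict convexity then gives

$$G'(\xi^*)>1,\qquad G(\xi)>\xi\ \text{ on }(\xi^*,\bar\xi). \tag{5}$$

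If $\rho<\rho_c$, then $G(\xi_0)>\xi_0$. As $G$ is bounded, it has a fixed point $\bar\xi>\xi_0$. By (5), $\xi_{2j}=G^{-j}(\xi_0)$ decreases to $\xi^*$. The odd terms increase to $\xi^*$ from $\xi_1>\tanh\xi_0>0$. Also $|f'(\xi^*)|=G'(\xi^*)^{-1/2}<1$.

If $\rho>\rho_c$, then $G(\xi_0)<\xi_0$, so by (5) there is no fixed point of $G$ in $[\xi_0,\infty)$. If the orbit stayed in $(-1,1)$, its even terms would increase to such a fixed point. ∎

## B. Proofs

### B.1 Proof of Theorem 1

We claim that if $0\le\tau<2p-1$ and $m\ge M_*$, then the best response is unique and has $0<s<\alpha$.

For $s\in[0,\alpha]$ we have $c_\pm\ge c_0:=\sqrt{1+\alpha^2}-\alpha$. Also $m\ge2\sqrt{1+\alpha^2}=c_0+1/c_0$. So $\eta\ge T_m(c_0)>0$ by (3). Next, $Q(0)=2p-1-\tau>0$. At $s=\alpha$, (4) and $R(z)>-z$ give

$$\operatorname{artanh}\beta\le L-\alpha\big(m-\sqrt{1+\alpha^2}-\tau\alpha\big)\le\tau .$$

Thus $\beta\le\tau$ and $Q(\alpha)<0$. The claim follows from Lemma 8(b).

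The claim applies to the attacks $0$ and $\epsilon_\infty(1,\pm\mathbf 1)$, for which $m=M$ and $m=|1\mp k|M$. Each of the three best responses has $a>0$ and $u$ parallel to $\mathbf 1$. Each therefore satisfies

$$\|w\|_1>b\sqrt d>\sqrt{\frac d{1+\alpha^2}},\qquad\frac{\|w\|_1}{\|w\|_\infty}>\min\Big\{d,\frac{\sqrt d}\alpha\Big\}.$$

So the $\ell_\infty$-player is strictly strongest at all three points, and the run never leaves them.

The vector $u^0$ is positive. The response to $\epsilon_\infty(1,-\mathbf 1)$ has $u$ positive, and the response to $\epsilon_\infty(1,\mathbf 1)$ has $u$ of the sign of $1-k$. This gives both descriptions of the run. ∎

### B.2 Proof of Theorems 2 and 6(a)

**Step 1: passing to a limit.** Suppose that arbitrarily short steps occur, with budgets in the given compact set. Take a sequence of steps whose lengths tend to zero. Pass to a subsequence on which the selected player is fixed and the budgets, weights and attacks converge. By continuity of $F$, the limit $w$ is a best response to the limit $v$. With the limiting budgets,

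$$w_iv_i\ge0\ \text{ for all }i,\qquad h:=\langle w,v\rangle\ge\epsilon_\infty\|w\|_1>0 .$$

The attack has one of three forms.

- **(I)** For the $\ell_\infty$ attack, every $v_i$ lies in $\{0,\pm\epsilon_\infty\}$, and $v_i=0$ implies $w_i=0$.
- **(II)** For the exact $\ell_1$ attack, $v=\pm\epsilon_1e_i$ with $\epsilon_1\ge\epsilon_\infty$.
- **(III)** For the $\ell_2$ and proportional $\ell_1$ attacks, $v=hw$.

If $b=0$, Lemma 8(d) gives $r=\mu\mathbf 1$. None of the forms allows this, because $0<\mu<\epsilon_\infty$. Hence $b>0$.

Lemma 8(a) now gives $r_i(\mu-r_i)=mr_iu_i/b\ge0$, so $0\le r_i\le\mu$. In forms (I) and (II) this forces $r=0$. In form (I) it follows that $u=0$, a contradiction.

**Step 2: the first-order condition.** In both remaining forms, Lemma 8(a) gives $u=b\mathbf 1/\sqrt d$. Thus $h\ge kMb$ and $h=a\tau+b(M-m)$. Define

$$z_\pm=c_\pm-m=\frac{1+h\mp a}b-M\ \ge\ (k-1)M+\frac{1\mp a}b, \tag{6}$$

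$$\kappa=m-\eta=\tfrac{1+\beta}2R(z_+)+\tfrac{1-\beta}2R(z_-).$$

Under (i), $\kappa<R(0)<0.8$. Under (ii), $(k-1)M\ge2/M$, and we use $R(z)\le2\phi(z)\le1/(2z)$ for $z>0$. In both cases $\kappa\le M/4$ and $kM^2\ge2$.

In form (II), $m=M$ and $s\tau=h/b\ge kM$. Multiplying $Q(s)=0$ by $\tau$ gives

$$\tfrac34kM^2\le s\tau(M-\kappa)=\tau(\beta-\tau)\le\tfrac14,$$

a contradiction.

In form (III), $\tau=ha$ and $m=M-hb\ge0$. With $n=M-\kappa$, the equation $Q(s)=0$ becomes $\beta=sn$. From $kMb^2\le hb\le M$ we obtain

$$0<k-1\le s^2\le\frac1{n^2}\le\frac{16}{9M^2}.$$

This contradicts (ii). It remains to exclude form (III) under (i).

**Step 3: preliminary bounds.** If $s<0$, then $c_+>c_-$ and $\beta\ge2p-1\ge0$, contradicting $\beta=sn$. So $s>0$.

Since $n\ge3.2$, we have $s\le0.3125$. Then (6) gives $z_\pm\ge\sqrt{1+s^2}-s>0.73$. Consequently

$$\kappa<0.4,\qquad n\ge3.6,\qquad s^2<0.078,\qquad a<0.27,\qquad b>0.96 .$$

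Also $m\le M(1-b^2)\le Ms^2\le(n+0.4)/n^2<0.4$. In particular $|\kappa-m|<0.4$.

**Step 4: the second-order condition.** The Hessian of $H$ is $b^{-1}\mathbb E[\phi(z_B)Y_BY_B^\top]$, where $Y_B=(B-\tau,c_B)$. The unit tangent $(b,-a)$ has inner product $(B-\tau-a)/b$ with $Y_B$. The second derivative of $H$ along the circle is nonnegative at a minimizer, so

$$b^{-3}\,\mathbb E\big[\phi(z_B)(B-\tau-a)^2\big]+\Pr(A)\frac{m-\kappa}b\ge0 .$$

We have $\mathbb E\phi(z_B)=\kappa\Pr(A)$. With $\beta'=\mathbb E[B\phi(z_B)]/\mathbb E\phi(z_B)$, the inequality becomes

$$1-2(\tau+a)\beta'+(\tau+a)^2\ge b^2(1-m/\kappa). \tag{7}$$

Put $\omega=(\beta+a)/(1+a\beta)\in(0,1]$. We claim that $\beta'\ge\omega$. This is clear for $p=1$. For $p<1$, (6) and (4) give

$$\operatorname{artanh}\beta'=L+s\,\frac{z_++z_-}2\ge L+\frac a{1-a^2}\ge\operatorname{artanh}\beta+\operatorname{artanh}a=\operatorname{artanh}\omega .$$

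As $\tau+a>0$, the left side of (7) is at most $1-\omega^2+(\tau+a-\omega)^2$. Since $\tau=\beta+s(\kappa-m)$, we have

$$1-\omega^2=\frac{b^2(1-\beta^2)}{(1+a\beta)^2},\qquad|\tau+a-\omega|=|a\beta\omega+s(\kappa-m)|\le a\Big(1+\frac{0.4}{0.96}\Big).$$

Dividing (7) by $b^2$ therefore yields

$$\frac{1-\beta^2}{(1+a\beta)^2}+2.01s^2+\frac m\kappa\ge1 .$$

On $[0,0.27]$ we have $(1+z)^{-2}\le1-1.4z$. Also $a\beta=bns^2\ge3.456s^2$. Hence $(1+a\beta)^{-2}\le1-4.8s^2$. Using $\beta^2=n^2s^2$, we conclude that

$$n^2-2.01+4.8(1-\beta^2)\le\frac m{s^2\kappa}. \tag{8}$$

**Step 5: the contradiction.** The mean of $z_\pm$ with weights $(1\pm\beta)/2$ is

$$\bar z=\sqrt{1+s^2}+s^2(\kappa-m)-m\le1+0.9s^2-m\le1.0702-m .$$

By convexity of $R$,

$$\kappa\ge R(1)+R'(1)(\bar z-1)\ge0.26+0.37m .$$

Combining this with (8), $m\le Ms^2$ and $4\le M\le n+0.4$, we get

$$n^2-2.01+4.8(1-\beta^2)\le\frac{M}{0.26+0.37Ms^2}\le\frac{n+0.4}{0.26+1.48\beta^2/n^2}.$$

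For fixed $n$, the first expression is affine in $\beta^2\in[0,1]$ and the last is convex. So the inequality between them must also hold at $\beta^2=0$ or at $\beta^2=1$. These two cases read

$$0.26n^2+0.7254\le n+0.4,\qquad 0.26n^2+0.9574-2.9748/n^2\le n+0.4 .$$

For $n\ge3.6$, each implies $0.26n^2-n+0.32\le0$. But this quadratic is positive at $n=3.6$ and increasing afterwards. ∎

### B.3 Proof of Proposition 3

(a) Let $w$ be a best response to $v=\epsilon_\infty(1,\mathbf 1)$. Here $0<\tau<2p-1$ and $m>0$. It suffices to show that $a>0$ and $b>0$. Indeed, all coordinates of $w$ are then positive by Lemma 8(a), and $\|w\|_1>1$, so MAX selects $v$ at $w$.

Lemma 8(d) excludes $a=1$, and $Q(0)>0$ excludes $a=0$. Suppose $a<0$.

If $bm>1$, then $m>1$ and $T_m(1)\ge1-R(0)>0$. So the convex function $H(0,\cdot)$ has negative slope at $1$. Jensen's inequality in $B$ gives $H(a,b)\ge H(0,b)>H(0,1)$, a contradiction.

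If $c:=1-bm\ge0$, take $g\sim\mathcal N(0,1)$ and put $K(z)=\mathbb E(c-bg+z)_+-\mathbb E(c-bg-z)_+$. Almost everywhere, $K'(z)=1+\Pr(|bg-z|<c)$, which is nonincreasing for $z\ge0$. So $K$ is positive and concave on $(0,\infty)$, with $K(0)=0$. Hence

$$H(a,b)-H(|a|,b)=pK(|a|(1-\tau))-(1-p)K(|a|(1+\tau))\ge\frac{2p-1-\tau}{1+\tau}K(|a|(1+\tau))>0,$$

again a contradiction.

(b) The function $n\mapsto T_{M-n}(\sqrt{1+n^2}/n)$ tends to $M$ as $n\downarrow0$, and it is negative at $n=M$. Let $n\in(0,M)$ be a zero. Set $v=(1,n\mathbf 1/\sqrt d)$, $\epsilon_2=\sqrt{1+n^2}$ and $w=v/\epsilon_2$.

Against $v$ we have $B-\tau=0$, so $H(a,b)=\mathbb E(1-bX)_+$ with $m=M-n$. This convex function of $b$ has zero derivative at $b=n/\epsilon_2$. So $w$ is a best response. Finally $h_\infty\le\epsilon_\infty(1+\mu d)\le1<h_2$, so MAX selects $v$ at $w$. ∎

### B.4 Proof of Theorem 4

Cases (a) and (b) follow from Theorem 1, with a fixed $\alpha$ such that $(1+\alpha^2)\rho\le k$. Now let $k<\rho$. It suffices to argue along an arbitrary sequence with $M\to\infty$ and $\mu\to0$.

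**Step 1: a trap.** On the whole sphere, $h_\infty\le k\mu\sqrt{d+1}$ and $h:=\max\{h_1,h_2\}\ge\rho\mu d/\sqrt{d+1}$. So for large $M$ the $\ell_\infty$-player is never selected, and $v^t=hw^t$ with $h\ge\rho M/2\ge2$. By Lemma 8(c), once $|\tau_t|\ge2$, the run alternates between $e_1$ and $-e_1$ forever.

**Step 2: the limiting orbit.** By Lemma 9(a), $x_0=Ms_0\to L$, and $u^0$ is a positive multiple of $\mathbf 1$. Suppose $u^t=\sigma_tb_t\mathbf 1/\sqrt d$ with $\sigma_t=\pm1$, and $\rho x_t\to\xi_t$. Then $h/M\to\rho$, $\tau_t\to\xi_t$ and

$$\mu\mathbf 1-r^t=(M-\sigma_thb_t)\mathbf 1/\sqrt d .$$

If $\rho\ne1$ and $|\xi_t|<1$, Lemma 9(a) continues the induction with

$$\xi_{t+1}=\frac\rho{|1-\sigma_t\rho|}(L-\operatorname{artanh}\xi_t),\qquad\sigma_{t+1}=\operatorname{sign}(1-\sigma_t\rho).$$

If $|\xi_t|\ge1$, Lemma 9(b) gives $M|a_{t+1}|\to\infty$. Then $|\tau_{t+1}|\to\infty$, and the run enters the trap.

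**Step 3: case (d).** For $\rho_c<\rho<1$, apply Lemma 10. For $\rho=1$, Lemma 9(b) applies at once, because $\theta\to0$ and $\xi_0=L\ne\tanh L$.

For $\rho>1$ we have $\sigma_t=(-1)^t$. Put $g_t=\sigma_t\xi_t-\rho L$, so that $g_0=0$. While $|\xi_t|<1$, the inequality $\operatorname{artanh}z>z$ on $(0,1)$ gives, by induction,

$$g_{t+1}>\frac\rho{\rho-\sigma_t}\,g_t\ge0 .$$

So $g_1>0$, and $g_t$ grows by a factor of at least $\rho^2/(\rho^2-1)>1$ every two steps. Thus some $|\xi_t|\ge1$.

**Step 4: case (c).** By Lemma 10, choose a compact interval $I\subset(0,L)$ centered at $\xi^*/\rho$ such that $|f'|\le\chi<1$ on $\rho I$. For $x\in I$, let

$$w(x)=(x/M,\ \mathbf 1/\sqrt d)\big/\sqrt{1+x^2/M^2}.$$

At this point $\|w\|_1=\sqrt d\,b\,(1+x/(M\sqrt d))$. Hence the selected attack has $\tau=\rho x+O(1/M)$ and $\theta=1-\rho+O(1/M)$, and both error terms have Lipschitz constant $O(1/M)$ in $x$.

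By Lemma 9(a), the next iterate is $w(\Psi_M(x))$, where $\Psi_M(x)\to f(\rho x)/\rho$ uniformly on $I$. By Lemma 9 and the implicit function theorem, the root of $Q$ has $\tau$-derivative $-1/(\theta(1-\tau^2))+o(1)$ and bounded $\theta$-derivative. So $\Psi_M$ has Lipschitz constant at most $\chi+o(1)$.

For large $M$, the map $\Psi_M$ is therefore a contraction of $I$ into itself. By Step 2 and Lemma 10, the run reaches $I$ at a fixed time. It then converges geometrically.

**Step 5: the exact $\ell_1$ attack.** We may assume $k_1>0$. Compare with the run for $\epsilon_1=0$, which was described above. Until that run reaches $\pm e_1$, it has $m>0$ in every step that produces $u\neq0$, so $u$ is parallel to $\mathbf 1$. Its selected player has strength $(\max\{k,\rho\}+o(1))M$.

At these iterates, an $\ell_1$ attack on a Gaussian coordinate has strength at most $k_1\mu M=o(M)$. So when the $\ell_1$-player is first selected, it attacks the first coordinate, and $|\tau|=\epsilon_1\ge2$. The $\ell_1$-player is also strongest at $\pm e_1$. By Lemma 8(c), the run then alternates between these two points. This settles case (d) for every $k_1$.

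In cases (a)–(c), the comparison run has $h_1/M=k_1|x_t|+o(1)$, uniformly in $t$. In cases (a) and (b), Lemma 9(a) gives $\sup_t|x_t|\to L/\min\{1,|k-1|\}$. In case (c), Lemma 10 and Step 4 give $\sup_t|x_t|\to L$. Thus the $\ell_1$-player is never selected if $k_1<k_1^*$, and it is selected at some step if $k_1>k_1^*$. ∎

### B.5 Proof of Theorem 5

Every selected attack satisfies

$$\|v\|_2^2\ge\epsilon_\infty\|v\|_1 . \tag{9}$$

For the $\ell_\infty$ attack this is an equality. For the exact $\ell_1$ attack it follows from $\epsilon_1\ge\epsilon_\infty$. For $v=cw$ with $c\geq0$, multiply $\langle w,v\rangle\ge\epsilon_\infty\|w\|_1$ by $c$.

Let $N=\|\boldsymbol\mu\|_2$ and $z_0=(0,\boldsymbol\mu)$. If $\|v\|_2\ge kN$, then $\|z_0-v\|_2\ge(k-1)N$. Otherwise we use (9), which gives $\langle z_0,v\rangle\le\|v\|_2^2/k$. Therefore

$$\|z_0-v\|_2^2\ge N^2+(1-2/k)\|v\|_2^2\ge\min\{1,(k-1)^2\}N^2 .$$

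In both cases $\zeta=\mathbb EZ-v$ has norm at least $D$.

A random variable $Y$ with mean $-c<0$ satisfies $\mathbb EY_+\le\operatorname{Var}(Y)/(4c)$, because $Y_+\le(Y+c)^2/(4c)$. Compare $w^{t+1}$ with $\zeta/\|\zeta\|_2$ on the sphere, or with $2\zeta/\|\zeta\|_2^2$ for the ridge learner. This gives $F(w^{t+1},v^t)\le\Gamma$, where, respectively,

$$\Gamma=\frac{\sigma^2}{4(D-1)}\qquad\text{or}\qquad\Gamma=\frac{\sigma^2+2\lambda}{D^2}.$$

By hypothesis, $\Gamma<2(1-p)$.

On the other hand, $\langle w^t,v^t\rangle\ge\epsilon_\infty\|w^t\|_1\ge\langle u^t,\boldsymbol\mu\rangle$. Jensen's inequality conditional on $B$ gives

$$F(w^t,v^t)\ge\mathbb E(1-a_tB)_+\ge2(1-p).$$

The functions $F(\cdot,v^t)$ have a common Lipschitz constant $C$, since the attacks are bounded. Hence every step has length at least $(2(1-p)-\Gamma)/C$. ∎

### B.6 Proof of Theorem 6(b)

Suppose that arbitrarily short steps occur. As in B.2, we obtain limits $w$ and $v^{(q)}=(\tau^{(q)},r^{(q)})$ such that $w$ minimizes $\sum_q\gamma_qF(\cdot,v^{(q)})$ on the sphere. All three strengths are positive. The hypothesis implies $\gamma_\infty k>1$.

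If $b=0$, the argument of Lemma 8(d) gives $\sum_q\gamma_qr^{(q)}=\mu\mathbf 1$. But $r^{(1)}=r^{(2)}=0$, and the entries of $\gamma_\infty r^{(\infty)}$ lie in $\{0,\pm\gamma_\infty k\mu\}$. So $b>0$.

Let $A_q=\{\langle w,Z-v^{(q)}\rangle<1\}$, and let $\pi$ be the probability vector proportional to $(\gamma_q\Pr(A_q))_q$. Each $\mathbb E[\mathbf g\,1_{A_q}]$ is parallel to $u$. Stationarity therefore gives, for some real $\nu$,

$$\sum_q\pi_q(\mu\mathbf 1-r^{(q)})=\nu u .$$

Suppose $\nu<0$. As $d\ge4$, there is a unit vector $e$ orthogonal to the three vectors $\mu\mathbf 1-r^{(q)}$, and hence to $u$. Replace $u$ by $u\cos\vartheta+be\sin\vartheta$. The law of $\langle u,\mathbf g\rangle$ is unchanged, so the objective is a smooth function of $\cos\vartheta$. Its derivative at $\cos\vartheta=1$ is a positive multiple of $-\nu b^2>0$. A small rotation thus lowers the objective, which is impossible. So $\nu\ge0$, and for every $i$,

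$$\mu=\pi_\infty r_i^{(\infty)}+\pi_1r_i^{(1)}+(\pi_2\epsilon_2+\nu)u_i . \tag{10}$$

If $r_i^{(\infty)}\ne\epsilon_\infty$, the approximating weights are eventually nonpositive in that coordinate. Then all three terms in (10) are nonpositive, which is impossible. Hence $r^{(\infty)}=\epsilon_\infty\mathbf 1$, all terms in (10) are nonnegative, and $\pi_\infty k\le1$.

For both $\ell_1$ attacks, $u_i>u_j\ge0$ implies $r_i^{(1)}\ge r_j^{(1)}$. So (10) forces $u=b\mathbf 1/\sqrt d$. Then $h_\infty\ge kMb$, and $\Pr(A_\infty)\ge\Phi_0:=\Phi((k-1)M)$. The hypothesis now gives

$$\pi_\infty\ge\frac{\gamma_\infty\Phi_0}{\gamma_\infty\Phi_0+1-\gamma_\infty}>\frac1k,$$

a contradiction. ∎
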